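\documentclass[onecolumn,amsmath,amssymb,10pt,a4paper,nofootinbib]{revtex4}
\usepackage{geometry}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Local maxima and frozen defects in stochastic learning of the best-shot game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best-shot network game has many pure equilibria. We ask which of them is reached by stochastic batch learning without memory loss, started at the homogeneous mixed equilibrium, when the batch size $N$ is large. On bipartite translation-invariant lattices of finite range we prove a selection rule. The eventual contributors are the players who, shortly before escape from the fixed point, are more inclined to contribute than all of their neighbours. The expected fraction of exceptions is $O((\ln\ln N)^3/\ln N)$, so the rule also resolves the walls between ordered domains. On lattices of side $L\gg\sqrt{\ln N}$ it gives a final density of contributors $1/2-(c+o(1))/\sqrt{\ln N}$, with an explicit constant $c$ in every dimension and for any fixed positive payoffs and intensity of selection. The crossover to a defect-free equilibrium occurs only when $\ln N$ is of order $L^2$. On a general Cayley graph the density tends to $1/2$ if and only if the graph is bipartite and amenable.
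\end{abstract}

\maketitle

\section{Introduction}

In the best-shot game each player on a network wishes to contribute exactly when none of her neighbours does. The pure Nash equilibria are the maximal independent sets of the network \cite{bramoulle,galeotti}. They are typically very numerous, and they differ widely in the number of contributors \cite{asta1}. Selection among them has been studied for annealing procedures \cite{asta2}, for best response with rare errors \cite{boncinelli}, and by mean-field theory and simulation for imitation and best response \cite{cimini}. Convergence times of best response in this game and related ones are treated in \cite{hirvonen,misiak}.

Realpe-Gomez, Szczesny, Dall'Asta and Galla \cite{source} considered reinforcement learning in this game, with strategies updated after batches of $N$ rounds as in \cite{galla}. Without memory loss the homogeneous mixed equilibrium is unstable. They found that sampling noise drives the system away from it in a time of order $\ln N$, and that play then fixates. In their account the main role of the noise is to break the symmetry between the players.

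The aim of this paper is to determine \emph{where} this process fixates. We ask (i) whether the final contributors can be identified before the system has left the fixed point, (ii) how their number depends on the batch size, and (iii) on which networks large batches produce an ordered equilibrium. We answer the first two questions for bipartite lattices and the third for Cayley graphs, always in the limit $N\to\infty$ and from the homogeneous initial condition.

The closest earlier work comes from two other subjects. In the theory of phase separation it is an old idea that domains follow the sign of a Gaussian field \cite{ojk,lythe}. Rigorous versions exist for Glauber dynamics with Kac potentials \cite{demasi} and for the Allen--Cahn equation \cite{hlr}. Those results describe the pattern on the scale of the domains, and the interfaces continue to move afterwards. To count contributors we need the state at infinite time, player by player inside the domain walls. In combinatorics, Harangi and Vir\'ag \cite{harangi}, building on \cite{csoka}, construct large independent sets by taking the local maxima of a Gaussian field near the bottom of the adjacency spectrum. There the rule is imposed by design. We show that on lattices the nonlinear learning process carries out such a rule by itself. The main step is to compare an orbit with its mirror image, a device familiar from the method of moving planes \cite{gnn}.

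Sec.~\ref{sec:def} defines the model, and Sec.~\ref{sec:tools} provides one estimate each for the linear and the nonlinear stage of the dynamics. The main results, on lattices, are in Sec.~\ref{sec:lat}. We turn to general Cayley graphs in Sec.~\ref{sec:cay} and then summarise. The more technical proofs are collected in the appendix.

\section{Batch learning in the best-shot game}\label{sec:def}

\subsection{General definitions}

Players occupy the vertices of a connected $K$-regular graph, finite or infinite, with adjacency operator $A$. We write $\partial i$ for the set of neighbours of $i$, and $B(i,r)$ for the ball of radius $r$ about $i$ in graph distance. Contributing pays $a>0$ if no neighbour contributes. Abstaining pays $b>0$ if some neighbour contributes. All other payoffs are zero.

We use the learning rule of \cite{source} without memory loss, and time $t$ counts batches. After each batch the score of each action grows by the mean payoff it would have earned in that batch. Let $z_i$ be the score of contributing minus the score of abstaining, multiplied by the intensity of selection $\beta>0$. Player $i$ contributes with probability $x_i=e^{z_i}/(1+e^{z_i})$, and
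\be\label{eq:sto}
z_i(t+1)=z_i(t)+\theta\,[Q_i(t)-p],\qquad \theta=\beta(a+b),\qquad p=\frac{b}{a+b}.
\ee
Here $Q_i(t)$ is the fraction of the $N$ rounds of batch $t$ in which no neighbour of $i$ contributes. To realise the process we take independent uniform variables $U_{i,t,l}$ on $[0,1]$, and let $i$ contribute in round $l$ of batch $t$ if $U_{i,t,l}<x_i(t)$. Given the history $\mathcal F_t$ of the earlier batches, $Q_i(t)$ has mean
\be
P_i(t)=\prod_{j\in\partial i}[1-x_j(t)].
\ee
\emph{Deterministic learning} is Eq.~(\ref{eq:sto}) with $P_i$ in place of $Q_i$.

The parameters $a,b,\beta$ are arbitrary but fixed, and we abbreviate $n=\ln N$. The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on $a,b,\beta$ and the network, but not on $N$, nor on the side length in the case of a lattice.

\subsection{Fixation}

The outcome of learning is well defined for every batch size.

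\begin{proposition}\label{prop:fix}
For every $N$ and all finite initial scores, almost surely each $x_i(t)$ converges to a limit $\eta_i\in\{0,1\}$, and $\{i:\eta_i=1\}$ is a maximal independent set.
\end{proposition}

The proof is in the appendix. From now on the stochastic process starts at the homogeneous fixed point
\be
x_i(0)=x^*=1-p^{1/K},
\ee
and $z^*$ denotes the corresponding value of $z$. On a vertex-transitive graph the \emph{density of contributors} $\rho=\PP(\eta_i=1)$ does not depend on $i$. It is at most $1/2$, because two neighbours cannot both contribute. The mean equilibrium payoff is $b-(b-a)\rho$.

\subsection{Staggered variables}

On a bipartite graph let $\eps_i=\pm1$ label the two classes, and set
\be
w_i=\eps_i(z_i-z^*),\qquad h=\beta b x^*,\qquad J=I+hA,\qquad \Lambda=1+Kh .
\ee
For neighbours $i$ and $j$ one has $z_i-z_j=\eps_i(w_i+w_j)$. The linearisation of deterministic learning at the fixed point is $w\mapsto Jw$.

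Under the full deterministic map, $w_i(t+1)$ is an increasing function of $w_i(t)$ and of each $w_j(t)$ with $j\in\partial i$. This gives a \emph{comparison principle}: if two deterministic orbits satisfy $w\ge\widetilde w$ on $B(i,r)$ at time $0$, then $w\ge\widetilde w$ on $B(i,r-t)$ at every time $t\le r$.

\section{From escape to fixation}\label{sec:tools}

\subsection{Linear stage}

In this subsection the network is a bipartite Cayley graph of an amenable group. This includes finite groups and the lattices of Sec.~\ref{sec:lat}. Let $Q^0_i(t)$ be computed from the same uniform variables as $Q_i(t)$, but with all probabilities equal to $x^*$. The linear approximation to $w$ is
\be\label{eq:u}
u(t)=\sum_{\tau<t}J^{t-1-\tau}\xi^0(\tau),\qquad \xi^0_i(\tau)=\eps_i\theta\,[Q_i^0(\tau)-p].
\ee
Its natural scale is $\sigma_t=\nu_t/\sqrt N$, where $\nu_t=\|J^t\delta_i\|_2$ and $\delta_i$ is the unit vector at $i$. For a given time $T\ge1$ we write $s^2=\Var u_i(T)$. We denote by $g$ a centred Gaussian field with the same covariance as $u(T)/s$.

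\begin{lemma}\label{lem:lin}
There is a constant $c_0>0$ such that the following holds for large $N$. Let $1\le R\le n$, let $T\ge1$ satisfy $R\sigma_T\le c_0$, and let $Y$ be a set of at most $N^{1/100}$ players. Then $c\sigma_T\le s\le C\sigma_T$, and $g$ can be coupled to the learning process so that
\be
\PP\Big(\max_{y\in Y}\big|w_y(T)/s-g_y\big|>CR^2\sigma_T+4N^{-1/10}\Big)\le C|Y|e^{-cR^2}+N^{-1/6}.
\ee
\end{lemma}

This is a rigorous form of the expansion in $N^{-1/2}$ used in \cite{galla,source}. It is proved in the appendix.

\subsection{Nonlinear stage}

We next give conditions under which a small advantage becomes permanent. On a bipartite graph we say that player $i$ has an \emph{$H$-lead of range $r$} if $|w_y|\le1$ on $B(i,1)$, if $z_i-z_j\ge e^{-H}$ for all $j\in\partial i$, and if one of the following holds:
\begin{enumerate}
\item[(a)] $\eps_iw_y\ge0$ for all $y\in B(i,r)$;
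\item[(b)] the graph is a Cayley graph of an abelian group, and $\eps_i(w_y+w_{i+j-y})\ge0$ for all $j\in\partial i$ and all $y\in B(i,r)$.
\end{enumerate}
Condition (a) describes the interior of an ordered domain. Condition (b) allows $w$ to change sign next to $i$, so it can be used at a domain wall.

\begin{lemma}\label{lem:lead}
There is a constant $C_1$ such that for all $H\ge1$, all $N$ and every time $t_0$,
\be
\PP\big(i\text{ has an $H$-lead of range $r_H$ at time $t_0$, and }\eta_i=0\big)\le Ce^{-H}+e^{CH}N^{-1/2},
\ee
where $r_H=\lceil C_1H\rceil+2$.
\end{lemma}

\begin{pf}
Condition on the state at time $t_0$ and reset the clock to zero. In Steps 1--3 we follow the deterministic orbit from this state up to time $t_1=\lceil C_1H\rceil$.

\emph{Step 1: a preserved inequality.} We claim that for $t\le t_1$ and all $j\in\partial i$,
\be\label{eq:adv}
x_i\ge x_j,\qquad \prod_{k\in\partial i\setminus\{j\}}(1-x_k)\ \ge\prod_{k\in\partial j\setminus\{i\}}(1-x_k).
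\ee
In case (a) compare with the constant orbit $w=0$. Within $B(i,2)$ the players in the class of $i$ keep $x\ge x^*$ and the others keep $x\le x^*$, which gives (\ref{eq:adv}).

In case (b) the map $y\mapsto i+j-y$ is an automorphism which exchanges the two classes. Hence $\widetilde z_y=z_{i+j-y}$ is another orbit, with $\widetilde w_y=-w_{i+j-y}$. Condition (b) says that $\eps_i(w-\widetilde w)\ge0$ on $B(i,r_H)$. By the comparison principle $z_k\le z_{i+j-k}$ for all $k\in\partial i$ and $t\le t_1$. The automorphism sends $j$ to $i$, and it sends $\partial i\setminus\{j\}$ onto $\partial j\setminus\{i\}$. This again gives (\ref{eq:adv}).

\emph{Step 2: growth of the gaps.} Let $D_j=z_i-z_j$. By (\ref{eq:adv}) we have $P_j\le P_i(1-x_i)/(1-x_j)$, and so
\be\label{eq:gap}
D_j(t+1)\ge D_j(t)+\theta P_i(t)\,[x_i(t)-x_j(t)].
\ee
If $z_i\le z^*$, then all neighbours of $i$ have $z_j\le z^*$, so $P_i\ge p$ and $z_i$ does not fall. If $x_j\ge1-p$, then $P_j\le1-x_i\le p$ and $z_j$ does not rise. Steps have size at most $\theta$, so $z_i\ge-C$ and $z_j\le C$ throughout. The interval $[z_j,z_i]$ therefore meets $[-C,C]$, and $x_i-x_j\ge c\min(D_j,1)$.

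By (\ref{eq:gap}), the quantity $D_j+\ln D_j$ thus increases by at least $cP_i(t)$ in step $t$. Moreover
\be
\theta\sum_{\tau<t}P_i(\tau)=\theta pt+z_i(t)-z_i(0)\ge\theta pt-C .
\ee
It follows that $2D_j(t)\ge D_j(t)+\ln D_j(t)\ge ct-H-C$.

\emph{Step 3: separation.} Put $\delta=\frac12\min(p,1-p)$ and $z_0=\ln(K/\delta)$. After $O(H)$ steps all gaps exceed $2z_0+\theta$, and they stay above this value. From then on, $z_i\le z_0+\theta$ implies that all $z_j\le-z_0$. In that case $P_i\ge1-\delta$, and $z_i$ rises by at least $\theta\delta$. So after $O(1)$ further steps $z_i$ reaches $z_0$ and does not drop below it again.

Then $P_j\le\delta$, and each $z_j$ falls by at least $\theta\delta$ per step. After $O(1)$ more steps all $z_j\le -z_0$, and $z_i$ rises by at least $\theta\delta$ per step. If $C_1$ is large enough, we obtain $z_i(t_1)\ge H+1$ and $z_j(t_1)\le-H-1$ for all $j\in\partial i$.

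\emph{Step 4: noise.} Let $e_t$ be the supremum over $y$ of the mean absolute difference between the stochastic and the deterministic value of $z_y(t)$. Then $e_0=0$ and $e_{t+1}\le(1+K\theta)e_t+\theta N^{-1/2}$. By Markov's inequality the stochastic process has $z_i(t_1)\ge H$ and $z_j(t_1)\le-H$ for all $j\in\partial i$, except with probability at most $e^{CH}N^{-1/2}$.

Suppose now that $z_i$ and all $-z_j$ are at least $H+m\theta\delta$, for some $m\ge0$. Call a round irregular if $i$ abstains or a neighbour of $i$ contributes. The probability that more than a fraction $\delta$ of the next batch is irregular is at most $(K+1)e^{-H-m\theta\delta}/\delta$. Otherwise $Q_i\ge1-\delta$ and $Q_j\le\delta$, and the same bounds hold with $m+1$ in place of $m$. Summing over $m$ shows that $z_i\to\infty$, except with a further probability $Ce^{-H}$.
\end{pf}

\section{Lattices}\label{sec:lat}

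\subsection{Definition and spectrum of fluctuations}

Let $S\subset\ZZ^d$ be a finite set with $S=-S$ which generates $\ZZ^d$, and assume that every $v\in S$ has odd coordinate sum. Players occupy the torus $(\ZZ/L\ZZ)^d$, where $L>4\max_{v\in S}\|v\|_\infty$ is even, or all of $\ZZ^d$, which we count as $L=\infty$. The neighbourhoods are $\partial i=i+S$, so that $K=|S|$. We take $\eps_i=1$ on sites of even coordinate sum. The two equilibria in which exactly one class contributes will be called \emph{checkerboards}. We define
\be\label{eq:defs}
\Gamma=\frac1K\sum_{v\in S}vv^{\mathsf T},\qquad
\ell=\sqrt{\frac{\Lambda-1}{\Lambda\ln\Lambda}\,\ln N},\qquad
T=\left\lfloor\frac{\ln N-10\ln\ln N}{2\ln\Lambda}\right\rfloor .
\ee
To leading order $T$ is the escape time, and $\ell$ will turn out to be the size of the domains.

For this choice of $T$, write $\E\, g_yg_{y'}=\int e^{\ii\omega\cdot(y-y')}\dd\mu(\omega)$. Here $\mu$ is a probability measure on the wave vectors $\omega\in(-\pi,\pi]^d$, which lie in $(2\pi/L)\ZZ^d$ when $L$ is finite. The following estimates are derived in the appendix.

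\begin{lemma}\label{lem:spec}
For large $N$, and uniformly in $L$,
\be\label{eq:spec}
c\,n^{-5-d/4}\le s\le Cn^{-5},\qquad \int|\omega|^4\dd\mu\le Cn^{-2}.
\ee
If $L^2/n\to\infty$, the law of $\ell\,\Gamma^{1/2}\omega$ under $\mu$ converges to the standard normal law on $\mathbb R^d$. If $L^2/n\to0$, then $\sum_{\omega\ne0}\mu(\{\omega\})^{1/2}\to0$.
\end{lemma}

\subsection{The selection rule}

At time $T$ a typical strategy still differs from $x^*$ by only $O(n^{-5})$. Nevertheless the final equilibrium can already be read off.

\begin{theorem}\label{thm:rule}
On the lattices just defined, for large $N$ and uniformly in $L$,
\be
\PP\Big(\eta_i\ne\mathbf 1\big\{x_i(T)>x_j(T)\text{ for all }j\in\partial i\big\}\Big)\le C\,\frac{(\ln\ln N)^3}{\ln N}.
\ee
\end{theorem}

The reason is that $w(T)$ is locally close to an affine function. For an affine function the sum $w_y+w_{i+j-y}$ does not depend on $y$, so condition (b) reduces to $z_i\ge z_j$.

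\begin{pf}
Put $H=(d+7)\ln n$, $r=r_H=O(\ln n)$ and $\gamma=(\ln n)^3/n$. We have $\sigma_T\le\Lambda^TN^{-1/2}\le n^{-5}$, so Lemma~\ref{lem:lin} applies with $R=n$ and $Y=B(i,r+2)$. Except with probability $O(n^{-d-1})$ it gives
\be\label{eq:good1}
|w_y(T)/s-g_y|\le n^{-2}\quad\text{and}\quad|g_y|\le n\qquad\text{for all }y\in Y.
\ee
Let $j\in B(i,1)$, $k\in\partial j$ and $y\in B(j,r)$. By (\ref{eq:spec}),
\be
\Var(g_y+g_{j+k-y}-g_j-g_k)=\int\big|1-e^{\ii\omega\cdot(y-j)}\big|^2\big|1-e^{\ii\omega\cdot(k-y)}\big|^2\dd\mu\le\frac{Cr^4}{n^2}.
\ee
Thus $\gamma$ is at least $c\ln n$ standard deviations. There are $O(r^d)$ such triples $(j,k,y)$. Except with probability $O(n^{-d-1})$, all of them therefore satisfy
\be\label{eq:good2}
|g_y+g_{j+k-y}-g_j-g_k|\le\gamma .
\ee

Assume (\ref{eq:good1}) and (\ref{eq:good2}), and define the margins
\be
m_j=\min_{k\in\partial j}\eps_j(g_j+g_k).
\ee
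If $j\in B(i,1)$ has $m_j\ge2\gamma$, then at time $T$
\be
\eps_j(w_y+w_{j+k-y})\ge s(\gamma-2n^{-2})\ge e^{-H}\qquad\text{for all }k\in\partial j,\ y\in B(j,r).
\ee
For $y=j$ the left-hand side is $z_j-z_k$. Also $|w_y|\le Cn^{-4}$ on $Y$. So $j$ is a strict local maximum of $x(T)$ and has an $H$-lead of type (b). By Lemma~\ref{lem:lead}, every such $j$ has $\eta_j=1$, outside an event of probability $O(n^{-d-1})$. Taking $j=i$ settles the case $m_i\ge3\gamma$.

Suppose instead that $m_i\le-3\gamma$, and let $j\in\partial i$ attain the minimum defining $m_i$. For $v\in S$, apply (\ref{eq:good2}) to the edge $(i,j)$ with $y=i-v$. This yields
\be
\eps_i(g_j+g_{j+v})\le2\eps_i(g_i+g_j)-\eps_i(g_i+g_{i-v})+\gamma\le m_i+\gamma\le-2\gamma .
\ee
Since $\eps_j=-\eps_i$, we have $m_j\ge2\gamma$. Hence $x_j(T)>x_i(T)$ and $\eta_j=1$, which forces $\eta_i=0$.

Let $\chi_i$ be the indicator in the statement of the theorem. We have shown that
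\be\label{eq:key}
\PP\big(|m_i|\ge3\gamma,\text{ and }\eta_i,\ \chi_i,\ \mathbf 1\{m_i>0\}\text{ are not all equal}\big)\le Cn^{-d-1}.
\ee
Finally, each $g_i+g_j$ with $j\in\partial i$ is Gaussian with variance $4-O(1/n)$. Therefore $\PP(|m_i|<3\gamma)\le C\gamma$.
\end{pf}

\subsection{Density of contributors}

The error in Theorem~\ref{thm:rule} is much smaller than $1/\ell$. This allows us to count the contributors that are missing at the domain walls.

\begin{theorem}\label{thm:dens}
Let $N\to\infty$ with $L^2/\ln N\to\infty$, where $L=\infty$ is allowed. Then
\be\label{eq:dens}
\rho=\frac12-\frac{\kappa+o(1)}{\ell},\qquad \kappa=\frac1{\sqrt{8\pi}}\;\E\max_{v\in S}\,v\cdot\Gamma^{-1/2}Z,
\ee
where $Z$ is a standard normal vector in $\mathbb R^d$.
\end{theorem}

\begin{pf}
By (\ref{eq:key}) and the bound following it, $\rho=\PP(m_0>0)+O(\gamma)$, and $\gamma=o(1/\ell)$. For $v\in S$ let $c_v=\E\,g_0g_v=1-O(1/n)$, and set
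\be
X=\max_{v\in S}\frac{c_vg_0-g_v}{1+c_v}.
\ee
Then $X$ is independent of $g_0$, and $m_0>0$ holds exactly when $g_0>X$. Expanding the normal distribution function about zero gives
\be
\PP(m_0>0)=\frac12-\frac{\E X}{\sqrt{2\pi}}+O\big(\E|X|^3\big).
\ee
By Lemma~\ref{lem:spec}, in which the fourth moment bound provides uniform integrability,
\be
\ell^2\,\E(g_0-g_v)(g_0-g_{v'})=\ell^2\!\int(\omega\cdot v)(\omega\cdot v')\,\dd\mu+O(n^{-1/2})\longrightarrow v\cdot\Gamma^{-1}v' .
\ee
The centred Gaussian vector $\big(\ell(c_vg_0-g_v)\big)_{v\in S}$ therefore converges, with all moments, to $(v\cdot\Gamma^{-1/2}Z)_{v\in S}$. Hence $\ell\,\E X\to\frac12\E\max_v v\cdot\Gamma^{-1/2}Z$, while $\E|X|^3=O(\ell^{-3})$.
\end{pf}

The constant $\kappa$ depends only on the shape of the neighbourhood. Using $\E|Z_1|=\sqrt{2/\pi}$ and $\E\max(|Z_1|,|Z_2|)=2/\sqrt\pi$, one finds for nearest-neighbour interaction
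\be\label{eq:examples}
\rho_{\rm ring}=\frac12-\frac{1+o(1)}{2\pi\ell},\qquad\qquad \rho_{\rm square}=\frac12-\frac{1+o(1)}{\pi\ell}.
\ee
The payoffs and the intensity of selection enter only through the factor $(\Lambda-1)/(\Lambda\ln\Lambda)$ in $\ell^2$. This factor tends to one if $\beta\to0$ is taken after $N\to\infty$.

\subsection{Domains and finite-size effects}

The same estimates show how large a batch is needed to order the whole lattice. Let $F$ be the Bargmann--Fock field, that is, the centred Gaussian field on $\mathbb R^d$ with covariance $\E F(\zeta)F(\zeta')=e^{-|\zeta-\zeta'|^2/2}$. This is the field that also appears in \cite{hlr}.

\begin{theorem}\label{thm:size}
Let $N\to\infty$.
\begin{enumerate}
\item[(i)] If $L^2/\ln N\to0$, the probability that learning fixates at a checkerboard tends to $1$.
\item[(ii)] If $L^2/\ln N\to\infty$, this probability tends to $0$. The staggered outcome $\eps_i(2\eta_i-1)$ at $i=\lfloor\ell\,\Gamma^{1/2}\zeta\rfloor$ then converges to $\operatorname{sign}F(\zeta)$ in the sense of finite-dimensional distributions.
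\end{enumerate}
\end{theorem}

\begin{pf}
(i) For large $N$ there are at most $n^{d/2}$ players. We may thus take $Y$ to be the whole torus in Lemma~\ref{lem:lin}, and sum (\ref{eq:key}) over all $i$. Let $\bar g$ be the spatial mean of $g$. Expanding in Fourier modes and using Lemma~\ref{lem:spec},
\be
\E\max_y|g_y-\bar g|\le\sum_{\omega\ne0}\mu(\{\omega\})^{1/2}\to0,\qquad \Var\bar g=\mu(\{0\})\to1 .
\ee
With probability tending to one, every $m_i$ therefore has the sign of $\eps_i\bar g$ and modulus at least $3\gamma$. By (\ref{eq:key}) the outcome is a checkerboard with probability tending to one.

(ii) Given finitely many points $\zeta$, let $Y$ be the union of the corresponding balls $B(i,r+2)$. Since $m_i-2\eps_ig_i\to0$ in probability, Eq.~(\ref{eq:key}) shows that $\eps_i(2\eta_i-1)=\operatorname{sign}g_i$ with probability tending to one. By Lemma~\ref{lem:spec} the covariances of $g$ at these sites converge to those of $F$. In a checkerboard all the signs agree. For $q$ points far from each other, the limiting probability of agreement is as close to $2^{1-q}$ as we wish, and $q$ is arbitrary.
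\end{pf}

\section{Other homogeneous networks}\label{sec:cay}

Theorem~\ref{thm:dens} shows in particular that large batches drive $\rho$ to its largest possible value. We now identify the Cayley graphs on which this happens. By Kesten's theorem \cite{kesten}, a finitely generated group is amenable exactly when simple random walk on its Cayley graph has spectral radius $\varrho=1$. Amenability has recently been linked to efficient local play in a coordination game, including under a lazy logit response rule \cite{hutchcroft}. Here it appears in the large-batch limit of the rule of \cite{source}.

\begin{theorem}\label{thm:cay}
Let the network be a fixed Cayley graph of finite degree $K\ge1$. If it is bipartite and amenable, then $\rho\to1/2$ as $N\to\infty$. Otherwise $\sup_N\rho<1/2$.
\end{theorem}

\begin{pf}
The second assertion follows from known obstructions. An odd cycle of length $2q+1$ holds at most $q$ contributors, so its presence gives $\rho\le q/(2q+1)$. Next, $\eta$ is an equivariant measurable function of independent, identically distributed vertex labels. Lyons and Nazarov \cite[Cor.~2.2 and Prop.~3.3]{lyons} show that on a non-amenable Cayley graph any independent set of this kind has density at most $\varrho/(1+\varrho)<1/2$.

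Now let the graph be bipartite and amenable, and fix a small $\vartheta>0$. In this proof $T$ is the last time at which $\sigma_T\le\vartheta$. Then $\sigma_T\ge\vartheta/\Lambda$, and $T\to\infty$ with $N$. Put $R=\ln(1/\vartheta)$, $H=2R$ and $Y=B(i,r_H)$, so that $|Y|\le\vartheta^{-C}$.

We show in the appendix, Eq.~(\ref{eq:flat}), that $g_y-g_{y'}\to0$ in probability for neighbours $y,y'$ as $T\to\infty$. Combining this with Lemma~\ref{lem:lin} gives
\be
\max_{y\in Y}|w_y(T)/s-g_i|\le\vartheta^{1/2},
\ee
except with probability $C\vartheta^{-C}e^{-cR^2}+o(1)$ as $N\to\infty$. If in addition $2\vartheta^{1/2}\le\eps_ig_i\le\vartheta^{-1/2}$, then $c\vartheta^{3/2}\le\eps_iw_y(T)\le C\vartheta^{1/2}$ on $Y$. In that case $i$ has an $H$-lead of type (a). By Lemma~\ref{lem:lead},
\be
\liminf_{N\to\infty}\rho\ \ge\ \PP\big(2\vartheta^{1/2}\le g_i\le\vartheta^{-1/2}\big)-C\vartheta^2-C\vartheta^{-C}e^{-cR^2}.
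\ee
Since $g_i$ is standard normal, the right-hand side tends to $1/2$ as $\vartheta\to0$.
\end{pf}

For example, the $K$-regular tree with $K\ge3$ is bipartite but not amenable, so no batch size brings its density close to $1/2$. This tree is the local model of large random regular graphs, the class of networks considered in \cite{source}.

\section{Conclusions}

We have studied the equilibrium selected by large-batch learning in the best-shot game, without memory loss and starting from the homogeneous fixed point. There are four main findings. (i) On bipartite lattices the contributors are the local maxima of the propensity to contribute just before escape, up to an expected fraction $O((\ln\ln N)^3/\ln N)$ of the players. (ii) The strength of the noise is recorded permanently in the outcome. On large lattices the density of contributors falls short of $1/2$ by an explicit multiple of $1/\sqrt{\ln N}$, although the sampling errors themselves are of order $N^{-1/2}$. (iii) On a lattice of side $L$ the crossover to perfect order takes place at batch sizes exponential in $L^2$. (iv) Among Cayley graphs, the density tends to $1/2$ exactly on those that are bipartite and amenable.

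In the public goods case $b>a$, density $1/2$ gives the lowest mean payoff of any pure equilibrium. On these networks accurate sampling therefore leads towards the least efficient pure outcome, and the defects left by the noise raise the mean payoff.

Our results are asymptotic, and we have not estimated how large $N$ must be for Eq.~(\ref{eq:examples}) to be numerically accurate. We have also not determined the selected equilibrium on trees or on non-bipartite networks. On the latter the comparison principle fails, so a different argument will be needed.

\section*{Appendix: Fixation and the linear approximation}

\subsection{Proof of Proposition \ref{prop:fix}}

Let $W_i$ be the event that $z_i\to\infty$ and $z_j\to-\infty$ for all $j\in\partial i$. It suffices to show that, almost surely, $W_j$ occurs for some $j\in B(i,1)$.

Suppose that $x_i(t)P_i(t)\ge\vartheta>0$. Then $z_i(t)$ and all $-z_j(t)$ with $j\in\partial i$ are at least $\ln\vartheta$. Consider the event that in every later round $i$ contributes and her neighbours abstain. Along it, $z_i$ rises by $\beta a$ and each $z_j$ falls by $\beta b$ per batch. Its conditional probability is therefore at least
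\be
\prod_{m\ge0}\big(1+e^{-m\beta a}/\vartheta\big)^{-N}\big(1+e^{-m\beta b}/\vartheta\big)^{-KN}>0,
\ee
and it implies $W_i$. By L\'evy's zero--one law, $\PP(W_i\,|\,\mathcal F_t)\to0$ almost surely outside $W_i$. Hence $x_iP_i\to0$ almost surely outside $W_i$.

Let $V_i=\ln(1+e^{z_i})\ge0$. Its increment in one step is $\ln[1+x_i(e^{\theta(Q_i-p)}-1)]$, which is at most $\theta$ in modulus. By convexity $e^{\theta(Q_i-p)}\le e^{-\theta p}+e^\theta Q_i$, and so
\be
\E\big[V_i(t+1)-V_i(t)\,\big|\,\mathcal F_t\big]\le-(1-e^{-\theta p})\,x_i(t)+e^\theta x_i(t)P_i(t).
\ee
The strong law for martingales with bounded increments now gives $\sum_{\tau<t}x_i(\tau)=o(t)$ almost surely outside $W_i$.

Suppose that $W_j$ fails for every $j\in B(i,1)$. Then the time averages of all these $x_j$ tend to $0$, so the time average of $P_i$ tends to $1$. The same strong law gives $z_i(t)/t\to\theta(1-p)>0$. Thus $x_i\to1$, which contradicts the vanishing of its time average. \hfill$\square$

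\subsection{Proof of Lemma \ref{lem:lin}}

\emph{Growth of $\nu_t$.} Let $\Pi$ be the spectral measure of $A$ at a vertex, so that $\nu_t^2=\int(1+h\lambda)^{2t}\dd\Pi(\lambda)$. By the Cauchy--Schwarz inequality the ratio $\nu_{t+1}/\nu_t$ is non-decreasing. It lies between $\nu_1=(1+Kh^2)^{1/2}>1$ and $\Lambda$, and it is at least $\nu_t^{1/t}$.

By amenability $K$ lies in the support of $\Pi$, so $\nu_t^{1/t}\to\Lambda$. For lattices this is uniform in $L$, because $\nu_t^2=(J^{2t})_{ii}$ is at least as large on a torus as on $\ZZ^d$. Consequently
\be\label{eq:growth}
\nu_\tau\le C\Lambda^{-3(t-\tau)/4}\nu_t\quad(\tau\le t),\qquad\qquad\Lambda^t/\nu_t=e^{o(t)} .
\ee
In particular $\sigma_T\le c_0$ implies that $T=O(n)$, and that $\Lambda^t/\nu_t=N^{o(1)}$ for $t\le T$.

\emph{The linear field.} The variables $\xi^0(\tau)$ are independent for different $\tau$, and each has covariance matrix $\theta^2\mathcal C/N$. The entry $\mathcal C_{yy'}$ vanishes unless $y$ and $y'$ have a common neighbour. In that case $\eps_y=\eps_{y'}$, and
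\be
\mathcal C_{yy'}=p^{|\partial y\cup\partial y'|/K}-p^2>0 .
\ee
So $\mathcal C$ has non-negative entries, diagonal $p(1-p)$, and norm at most $K^2$. We have
\be
\Var u_i(t)=\frac{\theta^2}{N}\sum_{\tau<t}\big\langle J^\tau\delta_i,\mathcal CJ^\tau\delta_i\big\rangle .
\ee
The entries of $J$ are non-negative as well, so the last term of the sum is at least $p(1-p)\nu_{t-1}^2$. Together with (\ref{eq:growth}) this proves $c\sigma_T\le s\le C\sigma_T$.

Changing one variable $U_{k,\tau,l}$ changes $u_y(t)$ by at most $\theta N^{-1}(AJ^{t-1-\tau}\delta_y)_k$. The squares of these bounds sum to at most $C\sigma_t^2$. The bounded differences inequality \cite{blm} therefore gives
\be\label{eq:tail}
\PP\big(|u_y(t)|>R'\sigma_t\big)\le2e^{-cR'^2}\qquad\text{for all }R'>0 .
\ee

We also record the estimate used in Sec.~\ref{sec:cay}. By transitivity,
\be
\sum_{y'\in\partial y}\|J^\tau(\delta_y-\delta_{y'})\|_2^2=2\int(K-\lambda)(1+h\lambda)^{2\tau}\dd\Pi(\lambda).
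\ee
This is $o(\nu_\tau^2)$, because $\nu_\tau=\Lambda^{\tau-o(\tau)}$ and $|1+h\lambda|<\Lambda$ for $-K\le\lambda<K$. Summing over $\tau<T$ and using (\ref{eq:growth}), we obtain for neighbours $y,y'$
\be\label{eq:flat}
\Var(g_y-g_{y'})\to0\qquad\text{as }T\to\infty .
\ee

\emph{The error of linearisation.} Let $\xi_y=\eps_y\theta(Q_y-P_y)$ and $\bar w_y=\max_{k\in\partial y}|w_k|$. By Taylor's formula,
\be\label{eq:taylor}
w_y(t+1)=(Jw(t))_y+\xi_y(t)+O\big(\bar w_y(t)^2\big).
\ee
Fix a player $i$, and consider the cone of pairs $(y,t)$ with $0\le t\le T$ and $y\in B(i,T-t)$. It has $N^{O(1)}$ elements. Put $M_t=R\,(T-t+1)\,\sigma_t$. We claim that, except with probability $Ce^{-cR^2}$,
\be\label{eq:cone}
|u_y(t)|\le M_t,\qquad|\xi_y(t)-\xi^0_y(t)|\le n\sqrt{\bar w_y(t)/N}+n^2/N
\ee
hold everywhere in the cone.

By (\ref{eq:tail}), the first bound fails somewhere with probability at most $\sum_{m\ge0}2(K+1)^me^{-cR^2(m+1)^2}\le Ce^{-cR^2}$. For the second, condition on $\mathcal F_t$. Then $\xi_y(t)-\xi_y^0(t)$ is the mean of $N$ independent centred variables, each bounded by $2\theta$ and of variance at most $\theta^2\sum_{k\in\partial y}|x_k-x^*|\le C\bar w_y(t)$. By Bernstein's inequality \cite{blm} the bound fails at a given point with probability at most $2e^{-cn^2}$. Since $R\le n$, the claim follows.

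Assume (\ref{eq:cone}). We show by induction on $t$ that $|w_y(t)|\le2M_t$ in the cone. This holds at $t=0$. If it holds before time $t$, then (\ref{eq:u}) and (\ref{eq:taylor}) give
\be\label{eq:duhamel}
|w_y(t)-u_y(t)|\le\sum_{\tau<t}\Lambda^{t-1-\tau}\Big(CM_\tau^2+n\sqrt{2M_\tau/N}+n^2/N\Big),
\ee
because $J$ has range one and row sums $\Lambda$. By (\ref{eq:growth}),
\be\label{eq:M}
M_\tau\le C(1+t-\tau)\Lambda^{-3(t-\tau)/4}M_t\qquad(\tau\le t\le T).
\ee
The first terms in (\ref{eq:duhamel}) therefore sum to at most $CM_t^2$. Since $M_\tau\le Cn^2\Lambda^\tau N^{-1/2}$, the remaining terms sum to at most $Cn^2\Lambda^tN^{-3/4}$, which is below $N^{-1/5}\sigma_t$ for large $N$. Thus
\be\label{eq:err}
|w_y(t)-u_y(t)|\le CM_t^2+N^{-1/5}\sigma_t .
\ee
Eq.~(\ref{eq:M}) also gives $M_t\le CM_T\le Cc_0$. For small $c_0$ and large $N$ the right-hand side of (\ref{eq:err}) is therefore at most $M_t$, and the induction closes. Taking $t=T$ we find
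\be\label{eq:final}
|w_i(T)-u_i(T)|/s\le CR^2\sigma_T+N^{-1/10},
\ee
except with probability $Ce^{-cR^2}$.

\emph{Gaussian coupling.} We use Yurinskii's coupling in the form of \cite[Ch.~10, Thm.~10]{pollard}. Let $X_1,\dots,X_N$ be independent centred vectors in $\mathbb R^D$ with finite third moments. Let $\vartheta>0$, and put $\Delta=D\vartheta^{-3}\sum_l\E|X_l|^3$. Then $\sum_lX_l$ can be coupled to a centred Gaussian vector with the same covariance, so that the two differ by more than $3\vartheta$ with probability at most $C_0\Delta(1+|\ln\Delta|/D)$. The constant $C_0$ is universal.

The vector $(u_y(T)/s)_{y\in Y}$ is such a sum, with $X_l$ collecting the contributions of round $l$ of every batch. The coordinates of $X_l$ are bounded by $C\Lambda^T/(sN)=N^{-1/2+o(1)}$. With $D=|Y|\le N^{1/100}$ and $\vartheta=N^{-1/10}$ we get $\Delta\le D^{5/2}N^{-1/5+o(1)}$, so the coupling fails with probability at most $N^{-1/6}$. Combining this with (\ref{eq:final}) for all $i\in Y$ completes the proof. \hfill$\square$

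\subsection{Proof of Lemma \ref{lem:spec}}

Let $\dd\omega$ be the uniform probability measure on the wave vectors. The Fourier symbol of $\mathcal C$ is a non-negative trigonometric polynomial $f$. It does not depend on $L$, and $f(0)\ge p(1-p)$. The symbol of $J/\Lambda$ is
\be\label{eq:psi}
\psi(\omega)=\frac1\Lambda\Big(1+h\sum_{v\in S}\cos(\omega\cdot v)\Big)=1-\frac{\Lambda-1}{2\Lambda}\,\omega\cdot\Gamma\omega+O(|\omega|^4).
\ee
From (\ref{eq:u}) we obtain
\be
s^2=\frac{\theta^2\Lambda^{2T-2}}{N}\int\varphi\,\dd\omega,\qquad
\dd\mu=\frac{\varphi\,\dd\omega}{\int\varphi\,\dd\omega},\qquad
\varphi(\omega)=f(\omega)\sum_{\tau=0}^{T-1}\Lambda^{-2\tau}\psi(\omega)^{2(T-1-\tau)} .
\ee

Since $S$ generates $\ZZ^d$, the matrix $\Gamma$ is positive definite and $\psi(\omega)<1$ for $\omega\ne0$. Also $\psi\ge(1-Kh)/\Lambda>-1$. Hence $|\psi(\omega)|\le e^{-c|\omega|^2}$ on $[-\pi,\pi]^d$. We may take $c$ so small that $e^{2c|\omega|^2}\le\Lambda$ there. Summing the geometric series gives the upper bound below, and the term $\tau=0$ gives the lower bound:
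\be\label{eq:phi}
\varphi(\omega)\le Ce^{-cT|\omega|^2}\ \text{ for all }\omega,\qquad\qquad\varphi(\omega)\ge c\ \text{ for }|\omega|\le T^{-1/2}.
\ee

Both the measure of the set $\{|\omega|\le T^{-1/2}\}$ and the integral $\int e^{-cT|\omega|^2/2}\dd\omega$ are of order $L^{-d}+T^{-d/2}$. Therefore
\be
c\,(L^{-d}+T^{-d/2})\le\int\varphi\,\dd\omega\le C,\qquad\int|\omega|^4\varphi\,\dd\omega\le CT^{-2}(L^{-d}+T^{-d/2}).
\ee
As $T$ is of order $n$ and $\Lambda^TN^{-1/2}$ is of order $n^{-5}$, this proves (\ref{eq:spec}).

Next, $\ell^2\sim2T(\Lambda-1)/\Lambda$. By (\ref{eq:psi}),
\be
\varphi\big(\Gamma^{-1/2}\zeta/\ell\big)\longrightarrow\frac{f(0)}{1-\Lambda^{-2}}\,e^{-|\zeta|^2/2}
\ee
locally uniformly in $\zeta$, and (\ref{eq:phi}) supplies a Gaussian majorant. If $L^2/n\to\infty$, the mesh of the rescaled wave vectors tends to zero. Their Riemann sums then converge to integrals, which gives the normal limit.

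If $L^2/n\to0$, we use $\mu(\{\omega\})\le\varphi(\omega)/\varphi(0)\le Ce^{-cT|\omega|^2}$. This yields
\be
\sum_{\omega\ne0}\mu(\{\omega\})^{1/2}\le C\sum_{m\in\ZZ^d\setminus\{0\}}e^{-cT|m|^2/L^2}\longrightarrow0 ,
\ee
as required. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{bramoulle} Y. Bramoull\'e and R. Kranton, \emph{Public goods in networks}, J. Econ. Theory \textbf{135}, 478 (2007).
\bibitem{galeotti} A. Galeotti, S. Goyal, M. O. Jackson, F. Vega-Redondo and L. Yariv, \emph{Network games}, Rev. Econ. Stud. \textbf{77}, 218 (2010).
\bibitem{asta1} L. Dall'Asta, P. Pin and A. Ramezanpour, \emph{Statistical mechanics of maximal independent sets}, Phys. Rev. E \textbf{80}, 061136 (2009).
\bibitem{asta2} L. Dall'Asta, P. Pin and A. Ramezanpour, \emph{Optimal equilibria of the best shot game}, arXiv:1002.3572.
\bibitem{boncinelli} L. Boncinelli and P. Pin, \emph{Stochastic stability in best shot network games}, Games Econ. Behav. \textbf{75}, 538 (2012).
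\bibitem{cimini} G. Cimini, C. Castellano and A. S\'anchez, \emph{Dynamics to equilibrium in network games: individual behavior and global response}, arXiv:1404.5410.
\bibitem{hirvonen} J. Hirvonen, L. Schmid, K. Chatterjee and S. Schmid, \emph{Classifying convergence complexity of Nash equilibria in graphical games using distributed computing theory}, arXiv:2102.13457.
\bibitem{misiak} W. Misiak and M. Dziubi\'nski, \emph{Convergence rates of random-order best-response dynamics in public good games on networks}, arXiv:2602.15986.
\bibitem{source} J. Realpe-Gomez, B. Szczesny, L. Dall'Asta and T. Galla, \emph{Fixation and escape times in stochastic game learning}, arXiv:1102.0876.
\bibitem{galla} T. Galla, \emph{Intrinsic noise in game dynamical learning}, Phys. Rev. Lett. \textbf{103}, 198702 (2009).
\bibitem{ojk} T. Ohta, D. Jasnow and K. Kawasaki, \emph{Universal scaling in the motion of random interfaces}, Phys. Rev. Lett. \textbf{49}, 1223 (1982).
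\bibitem{lythe} G. D. Lythe, \emph{Domain formation in transitions with noise and a time-dependent bifurcation parameter}, Phys. Rev. E \textbf{53}, R4271 (1996).
\bibitem{demasi} A. De Masi, E. Orlandi, E. Presutti and L. Triolo, \emph{Glauber evolution with Kac potentials: III. Spinodal decomposition}, Nonlinearity \textbf{9}, 53 (1996).
\bibitem{hlr} M. Hairer, K. L\^e and T. Rosati, \emph{The Allen--Cahn equation with generic initial datum}, Probab. Theory Relat. Fields \textbf{186}, 957 (2023).
\bibitem{harangi} V. Harangi and B. Vir\'ag, \emph{Independence ratio and random eigenvectors in transitive graphs}, Ann. Probab. \textbf{43}, 2810 (2015).
\bibitem{csoka} E. Cs\'oka, B. Gerencs\'er, V. Harangi and B. Vir\'ag, \emph{Invariant Gaussian processes and independent sets on regular graphs of large girth}, Random Struct. Algorithms \textbf{47}, 284 (2015).
\bibitem{gnn} B. Gidas, W.-M. Ni and L. Nirenberg, \emph{Symmetry and related properties via the maximum principle}, Commun. Math. Phys. \textbf{68}, 209 (1979).
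\bibitem{kesten} H. Kesten, \emph{Full Banach mean values on countable groups}, Math. Scand. \textbf{7}, 146 (1959).
\bibitem{hutchcroft} T. Hutchcroft, O. Rospuskova and O. Tamuz, \emph{Local coordination and the geometry of social networks}, arXiv:2602.12571.
\bibitem{lyons} R. Lyons and F. Nazarov, \emph{Perfect matchings as IID factors on non-amenable groups}, European J. Combin. \textbf{32}, 1115 (2011), arXiv:0911.0092.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013).
\bibitem{pollard} D. Pollard, \emph{A User's Guide to Measure Theoretic Probability} (Cambridge University Press, 2002).
\end{thebibliography}

\end{document}
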